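# Identifying tree-child networks from two adjacent sites under a recombination-mutation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francis and Moulton studied binary tree-child networks in which no reticulation is adjacent to the root. They showed that such networks, with a given number of reticulations, are identified by the distribution of a sufficiently long alignment when recombination is sufficiently rare. We ask how many consecutive sites are needed, and show that two suffice. This remains true when every arc has its own positive length and every reticulation has its own inheritance probabilities and recombination rate. We assume Jukes–Cantor mutation on at least four states, non-zero inheritance probabilities, and positive correlation between the parents chosen at adjacent sites. Within this class, and at every such parameter value, the distribution of two adjacent sites on four taxa at a time determines the network and its parameters, up to three explicit moves that no alignment can detect. When arc lengths are free, one site does not suffice.

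## 1. Introduction

Phylogenetic networks describe histories in which lineages merge as well as split. Before estimating a network from sequences, one would like to know that it is *identifiable*, that is, determined by the distribution of the data.

Most work on this problem treats the sites of an alignment as independent. Under the Jukes–Cantor model, identifiability for generic parameters is known for triangle-free level-1 networks [12] and for a class of level-2 networks [10]. Brits et al. [7] recently showed that semi-directed level-1 topologies are identifiable at every non-degenerate parameter value, up to redirecting triangles. A class of galled tree-child networks can be identified from gene tree data [1]. Independent sites also have definite limits. Currie et al. [9] showed that, for a triangle on three leaves, neither the position of the reticulation nor the numerical parameters are identifiable, even generically.

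Francis and Moulton [11], adapting work of Thatte [15] on pedigrees, exploited the dependence between sites. In their model $RM(\mu,p)$, every arc has the same mutation probability $\mu$, and each reticulation changes parent between consecutive sites with probability $p$. Let $\mathcal C$ be the class of binary tree-child networks with no reticulation adjacent to the root. Every binary tree-child network becomes a member of $\mathcal C$ when an outgroup is added. The main result of [11] is that members of $\mathcal C$ with equally many reticulations are distinguished by the joint distribution of $L$ consecutive sites, provided $L$ is large enough and $p$ small enough.

Here we ask *how large $L$ has to be*. This matters because the distribution of a short block of sites can be estimated by counting along one long alignment, whereas that of a long block cannot in practice. One might expect $L$ to grow with the network. A member of $\mathcal C$ with $\omega$ reticulations has $2^\omega$ trees, and a general mixture of $m$ distributions requires $2m-1$ draws from the same component to be identified [16]. General results for hidden Markov models, such as [2], concern generic transition and emission matrices, whereas those of a network are highly constrained.

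Our main result, Theorem 6.2, is that $L=2$ suffices for Jukes–Cantor mutation on at least four states, and that only four taxa need be examined at a time. We allow arbitrary positive arc lengths, non-zero inheritance probabilities, and positive correlations between adjacent sites. Within $\mathcal C$, the network and all these parameters are determined up to three moves that preserve the distribution of every alignment. There is no genericity assumption and no restriction on level, triangles or shortcuts. For $RM(\mu,p)$ itself, on at least three taxa, two sites determine the rooted network for every $p<1/2$, without knowledge of $\mu$, $p$ or $\omega$ (Corollary 6.3). With free arc lengths, two cannot be lowered to one, and no bound on $L$ holds for general networks (Proposition 6.4).

The proof starts from the observation that two adjacent sites define an inner product. A single site shows whether a linear identity holds on average over the trees of a network. Two sites show whether it holds on every tree. The identities that we use leave some false solutions, which we remove using the independence of different reticulations.

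The paper is organized as follows. Section 2 contains definitions. Section 3 determines when two members of $\mathcal C$ have the same trees with edge lengths. Sections 4 and 5 describe the model and develop the inner product and two independence lemmas. The main results are proved in Section 6, and Section 7 gives some open questions.

## 2. Preliminaries

### 2.1. Phylogenetic networks

Let $X$ be a finite set with $|X|\ge2$. A *network* on $X$ is a directed acyclic graph without parallel arcs whose vertices are of four kinds:

- a single *root*, of in-degree 0 and out-degree 2;
- the *leaves*, of in-degree 1 and out-degree 0, which are the elements of $X$;
- *tree vertices*, of in-degree 1 and out-degree 2;
- *reticulations*, of in-degree 2 and out-degree 1.

Arcs into reticulations are *reticulation arcs*. A network is *tree-child* if every non-leaf vertex has a child that is not a reticulation. It belongs to $\mathcal C$ if, in addition, neither child of the root is a reticulation.

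Every arc $e$ has a finite *length* $\ell(e)>0$ and a *weight* $\theta(e)=\exp(-\ell(e))$. Along a path, lengths add and weights multiply.

### 2.2. Switchings and trees

A *switching* $\sigma$ chooses one arc into each reticulation. Deleting the unchosen arcs leaves a spanning tree $T_\sigma$. For a set $S$ of vertices, $T_\sigma[S]$ is the smallest subtree containing $S$, regarded as a subgraph of the network. A subtree *uses* a reticulation $h$ if it contains an arc into $h$.

For $S\subseteq X$, let $T_\sigma|S$ be the unrooted tree with edge lengths obtained from $T_\sigma[S]$ by suppressing vertices of degree two. We consider it up to isomorphism fixing $S$, and regard its edges as intervals so that we can speak of its points. Put
$$\mathcal T(N)=\{T_\sigma|X:\sigma\text{ is a switching of }N\}.$$

Changing the choice at $h$ is called *switching at $h$*, and produces $\sigma^h$. Deleting the chosen arc into $h$ cuts $T_\sigma$ into two *sides*, and $T_{\sigma^h}$ has the same two sides. If $T_\sigma[S]$ does not use $h$, then $S$ lies in one side, and so $T_\sigma[S]=T_{\sigma^h}[S]$.

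## 3. Tree-child networks and their trees

Let $N\in\mathcal C$. Deleting all reticulation arcs leaves rooted trees $K_0,\dots,K_\omega$, the *components* of $N$. Here $K_0$ contains the root, and each other $K_i$ has a reticulation $h_i$ at its top. We number the components so that both parents of $h_i$ lie in earlier components. Put $X_i=X\cap K_i$ and $X_{<i}=X_0\cup\dots\cup X_{i-1}$.

**Lemma 3.1.** *Let $N\in\mathcal C$.*

1. *Each vertex of $K_i$ has a directed path in $K_i$ to a leaf in $X_i$, and $|X_0|\ge2$.*
2. *The parents of $h_i$ have degree two in $T_\sigma[X_{<i}]$. For $x\in X_i$, the tree $T_\sigma|X_{<i}$ and the point at which $x$ attaches to it determine the choices at $h_1,\dots,h_i$. In particular, distinct switchings give distinct members of $\mathcal T(N)$.*
3. *Let $v$ be a tree vertex of $K_i$, let $b$ be a leaf below $v$ in $K_i$, and let $o\in X_0$. If $i=0$, assume that the root separates $o$ from $b$ in $K_0$. Then $v$ lies on the $b$–$o$ path of every $T_\sigma$.*

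*Proof.* For (1), pass repeatedly to a child that is not a reticulation, noting that both children of the root lie in $K_0$.

It follows that $T_\sigma[X_{<i}]$ consists of $K_0,\dots,K_{i-1}$ and the chosen arcs into $h_1,\dots,h_{i-1}$. The parents of $h_i$ are distinct points of degree two in this tree, and (2) follows by induction on $i$.

In (3), the $b$–$o$ path contains the path from $b$ to the top of $K_i$. ∎

The following moves take $\mathcal C$ to itself.

- **Moving the root.** Suppress the root, reinsert it inside any edge of the resulting tree $K_0$, and redirect the edges of $K_0$ away from it.
- **Sliding a reticulation.** Add the same real number to the lengths of both arcs into a reticulation, and subtract it from the length of the outgoing arc, keeping all lengths positive.
- **Flipping a balanced triangle.** Arcs $(w,u),(u,h),(w,h)$ form a *balanced triangle* if $\ell(w,h)=\ell(w,u)+\ell(u,h)$. Let $k$ be the child of $h$ and $k'$ the other child of $u$. Replace $(h,k),(u,k')$ by $(h,k'),(u,k)$. Choose lengths so that the triangle stays balanced, and so that $\ell(w,u)$ and the distances from $u$ to $k$ and $k'$ along these arcs are unchanged.

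No move changes any $T_\sigma|X$. For a flip, this is because the paths from $k$ and $k'$ meet at $u$ or at $w$, according to the choice at $h$, with the same lengths before and after. Networks related by a sequence of moves are called *equivalent*.

These ambiguities are familiar. Sliding is discussed in [14, 17], and a flip reverses the direction of gene flow between sister lineages.

We will show that $\mathcal T(N)$ determines $N$ up to equivalence. Closely related theorems for tree-child networks assume a molecular clock [6], or an outgroup and equal lengths on the two arcs into each reticulation [5]. The theorem of [14] concerns rooted trees and excludes distinct directed paths of equal length with the same ends. We need a version free of these assumptions, and prove it by the cherry reductions of [4], as was done in [11].

A *cherry* is a pair of leaves with the same parent. A *reticulated cherry* $(x,y)$ is a pair of leaves such that the parent of $y$ is a reticulation, one of whose parents is the parent of $x$. Every tree-child network with at least two leaves has a cherry or a reticulated cherry [4].

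**Lemma 3.2.** *Let $N,N'\in\mathcal C$, with $|X|\ge3$ and $\mathcal T(N)=\mathcal T(N')$. If $N$ has a cherry $\{x,y\}$ or a reticulated cherry $(x,y)$, then so does some network equivalent to $N'$, with the same distances from the parent of $x$ to $x$ and to $y$ within the cherry or reticulated cherry.*

*Proof.* Adjacency will refer to $N'$ with its root suppressed. Call a tree vertex *plain* if it is not the parent of a reticulation. The vertices of degree three in $T_\sigma$, its *branch points*, are the plain vertices and the tails of chosen reticulation arcs. The *foot* of a leaf is its nearest branch point, and its *pendant length* is the distance to its foot.

If a leaf is adjacent to a reticulation, its foot is the chosen parent of that reticulation. If it is adjacent to a tree vertex, that vertex is its foot exactly when the pendant length takes its least value.

Suppose first that $\{x,y\}$ is a cherry of $N$. Then $x$ and $y$ always have the same foot, and their pendant lengths are constant. They cannot both be adjacent to reticulations in $N'$, since these would share a parent. So one is adjacent to a tree vertex $v$, which is always its foot. The other then has the fixed foot $v$ and constant pendant length, so it too is adjacent to $v$. Moving the root if necessary gives the cherry.

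Now let $(x,y)$ be a reticulated cherry of $N$, with distances $\alpha$ to $x$ and $\alpha'$ to $y$. Call a tree *short* if the pendant length of $x$ takes its least value $\alpha$. Exactly half of the trees are short. In these, $y$ has the same foot as $x$ and pendant length $\alpha'$. Switching at the parent of $y$ in $N$ moves only $y$, and therefore

$(*)$ every real function of the restriction to $X\setminus\{y\}$ has the same sum over the short trees as over the other trees.

By our description of feet, $N'$ has a reticulation arc $(v,g)$ that is chosen exactly in the short trees, where $v$ is the common foot and $x$ is adjacent to $v$ or $g$. Let $w$ be the other parent of $g$.

Every tree vertex other than $w$ is a branch point in some short tree. Moreover, if the path from $y$ to its foot passed through a reticulation other than $g$, that foot would vary among the short trees. Hence $y$ is adjacent to $g$, to $v$, or to $w$, and in the last case $w$ is adjacent to $v$. The leaves $x,y$ cannot both be adjacent to $v$, since deleting $(v,g)$ would then disconnect the network. Four cases remain. Whenever $v$ and $w$ are adjacent, $\delta$ denotes the length of the edge between them.

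*(a) $x$ is adjacent to $v$, and $y$ to $g$.* Moving the root if necessary gives the required reticulated cherry.

*(b) $x$ is adjacent to $v$, and $y$ to $w$.* Then $K_0$ is the path $x,v,w,y$, and any other leaf $z$ lies below $g$. Applying $(*)$ to the distance from $x$ to $z$ gives $\ell(v,g)=\delta+\ell(w,g)$. Place the root between $x$ and $v$ and flip the triangle. This gives case (a).

*(c) $x$ is adjacent to $g$, and $y$ to $w$.* Switching from $(v,g)$ to $(w,g)$ always increases the distance from $x$ to any third leaf. This contradicts $(*)$.

*(d) $x$ is adjacent to $g$, and $y$ to $v$.* Apply Lemma 3.1(3) to $w$, obtaining leaves $b,o\ne x$. The leaf $x$ meets the $b$–$o$ path at $w$, which is at a fixed distance from $b$, exactly in the trees that are not short. So $(*)$ forces $y\in\{b,o\}$. We may assume $b=y$: if $w\notin K_0$, choose $o\neq y$, and otherwise exchange the names if necessary.

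Suppose that a vertex lies strictly between $v$ and $w$ on the $y$–$o$ path. For some switching a further leaf $z\ne x$ attaches there. Switching from $(v,g)$ to $(w,g)$ never decreases the distance from $z$ to the $x$–$o$ path, and sometimes increases it. This contradicts $(*)$.

Thus $v$ and $w$ are adjacent. Applying $(*)$ to the distance from $x$ to $o$ gives $\ell(w,g)=\delta+\ell(v,g)$. After moving the root if necessary, $w$ is the parent of $v$, and a flip gives case (a). ∎

**Theorem 3.3.** *Networks $N,N'\in\mathcal C$ satisfy $\mathcal T(N)=\mathcal T(N')$ if and only if they are equivalent.*

*Proof.* We have seen that moves preserve $\mathcal T(N)$. For the converse, use induction on the number of arcs of $N$. If $|X|=2$, there are no reticulations by Lemma 3.1(1), and the result is clear. Otherwise, Lemma 3.2 lets us assume that the networks share a cherry or a reticulated cherry, with the same distances.

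For a cherry, delete its leaves and label their parent with a new taxon. The resulting networks lie in $\mathcal C$ and have the same trees, so they are equivalent. The same moves relate $N$ and $N'$.

For a reticulated cherry $(x,y)$, delete the arc joining the parents of $x$ and $y$, and suppress its ends. The resulting networks lie in $\mathcal C$, and the trees of each are exactly the trees that were not short. They are therefore joined by a sequence of moves.

Throughout this sequence, the pendant length of $x$ exceeds $\alpha$ in every tree. Also, the neighbour of $y$ remains plain, since no vertex of a triangle is plain. We can therefore reverse the reduction in every network of the sequence, as follows. After sliding if necessary, subdivide the edge at $x$ at distance $\alpha$ from $x$. Subdivide the edge at $y$, and join the two new vertices by an arc, so that the new path to $y$ has length $\alpha'$. The root may first be shifted along the edge at $x$, or past the plain neighbour of $y$, without redirecting any triangle.

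The result lies in $\mathcal C$ and is unique up to sliding and moving the root. Each flip in the sequence remains a flip after this construction. Hence $N$ and $N'$ are equivalent. ∎

## 4. The tree model

Fix an alphabet $\Sigma$ of size $\kappa\ge4$. The root receives a uniformly random letter. Along an arc $e$, the letter changes to each other letter with probability
$$\mu_e=(1-\theta(e))/\kappa\in(0,1/\kappa).$$
The letters on $X$ form a *character*. This is the Jukes–Cantor model.

We use its standard random cluster description (see, for example, [8]). Retain each edge $e$ independently with probability $\theta(e)$, and give each resulting connected piece an independent uniform letter. The pieces induce a random partition of any set of leaves.

Let $f_S$ be the probability that the leaves in $S$ lie in one piece. This is the product of the edge weights in the subtree spanned by $S$, and we write $f_{xy}$ for $f_{\{x,y\}}$, and so on. Let $\Delta_{xy|zw}$ be the probability that the partition induced on $\{x,y,z,w\}$ is $\{\{x,y\},\{z,w\}\}$. If the $x$–$y$ and $z$–$w$ paths are disjoint, then
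$$\Delta_{xy|zw}=f_{xy}f_{zw}-f_{xyzw}>0,$$
and otherwise $\Delta_{xy|zw}=0$.

For $|S|\le4$, an *observable on $S$* is a linear combination of the constant 1 and those functions $f$ and $\Delta$ that involve only leaves of $S$. The following fact underlies the classical linear invariants of this model [13, 8].

**Lemma 4.1.** *For every observable $F$ on $S$ there is a function $\chi:\Sigma^S\to\mathbb R$ whose expectation on each tree $T$ is $F(T)$.*

*Proof.* The probability of a character on $S$ is $\sum_P\Pr(P)\kappa^{-|P|}$, where $P$ ranges over the refinements of its partition into level sets. Since $\kappa\ge|S|$, every partition of $S$ arises from some character. These equations are triangular with respect to refinement. Hence each $\Pr(P)$, and so each observable, is a fixed linear combination of character probabilities. ∎

## 5. Evolution along a network

### 5.1. Description of the model

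Give each reticulation $h$ a probability distribution $\pi_h$ on its two incoming arcs, with both entries positive, and a number $\lambda_h\in(0,1]$.

At the first site, $h$ chooses an arc according to $\pi_h$. At each later site it keeps its previous choice with probability $\lambda_h$, and otherwise draws again from $\pi_h$. Thus $\lambda_h$ is the correlation between adjacent choices. Different reticulations act independently. Given the resulting switchings $\sigma_1,\sigma_2,\dots$, the characters evolve independently on $T_{\sigma_1},T_{\sigma_2},\dots$.

From now on, networks carry these parameters, and the moves of Section 3 leave each $\pi_h$ and $\lambda_h$ in place.

The model $RM(\mu,p)$ with $0\le p<1/2$ is the case $\mu_e=\mu$, $\pi_h=(\frac12,\frac12)$ and $\lambda_h=1-2p$. The case in which every $\lambda_h=1$ describes sites from one non-recombining locus.

### 5.2. Two adjacent sites

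For real functions $F,G$ on the switchings of a network, define
$$\langle F,G\rangle=\mathbb E\,[F(\sigma_1)G(\sigma_2)].$$
In particular, $\langle F,1\rangle=\mathbb EF$. An observable is regarded as a function of $\sigma$ by evaluating it on $T_\sigma$.

Two functions on switchings are *separated* if they depend on disjoint sets of reticulations. Two networks on $X$ *agree on two sites* if, for every $S\subseteq X$ with $|S|\le4$, they give the same joint distribution to the first two characters restricted to $S$.

**Lemma 5.1.**

1. *The form $\langle\cdot,\cdot\rangle$ is an inner product.*
2. *If the pair $(F,G)$ is separated from the pair $(F',G')$, then $\langle FF',GG'\rangle=\langle F,G\rangle\langle F',G'\rangle$.*
3. *Suppose that $N$ and $N'$ agree on two sites. For observables $F,G$ on the same set, $\langle F,G\rangle$ has the same value in both networks. An observable that vanishes on every tree of $N$ vanishes on every tree of $N'$.*

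*Proof.* The matrix of the form is the tensor product of the positive definite matrices
$$\lambda_h\operatorname{diag}(\pi_h)+(1-\lambda_h)\pi_h\pi_h^{\mathsf T}.$$
This proves (1) and (2).

Let $\chi,\chi'$ represent $F,G$ as in Lemma 4.1. By conditional independence, $\langle F,G\rangle$ is the expected product of $\chi$ at the first site and $\chi'$ at the second. The last assertion follows by applying (1) to $\langle F,F\rangle$. ∎

### 5.3. Separated functions

The next two lemmas hold in every network. For a set $S$ of vertices, let $R(S)$ be the set of reticulations used by at least one of the trees $T_\sigma[S]$. The subtree $T_\sigma[S]$ depends only on the choices at $R(S)$.

**Lemma 5.2.** *Suppose that $\varphi(\sigma)=\varphi(\sigma^h)$ whenever $T_\sigma[S]$ uses $h$. Then $\varphi$ does not depend on any reticulation in $R(S)$. In particular, $\varphi$ is separated from $T_\sigma[S]$.*

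*Proof.* Fix $\sigma$ and $h\in R(S)$, and choose $\tau$ such that $T_\tau[S]$ uses $h$. If $T_\sigma[S]$ uses $h$, then $\varphi(\sigma)=\varphi(\sigma^h)$ by hypothesis.

Otherwise $T_\sigma[S]\ne T_\tau[S]$, so $T_\sigma[S]$ uses some $g\neq h$ at which $\sigma$ and $\tau$ differ. The tree $T_{\sigma^h}[S]=T_\sigma[S]$ also uses $g$. Replacing $\sigma$ by $\sigma^g$ therefore changes neither $\varphi(\sigma)$ nor $\varphi(\sigma^h)$. It reduces the number of disagreements with $\tau$, and induction completes the proof. ∎

The second lemma is related to the correspondence between quartets and cut edges in [3].

**Lemma 5.3.** *Let $S,S'$ be sets of at least two leaves each, such that $T_\sigma[S]$ and $T_\sigma[S']$ are disjoint for every $\sigma$. Let $\varphi(\sigma)$ consist of $T_\sigma[S]$ and its vertex nearest to $T_\sigma[S']$, and define $\varphi'$ symmetrically. Then $\varphi$ and $\varphi'$ are separated.*

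*Proof.* If $T_\sigma[S']$ uses $h$, then the side containing $S$ also contains some $z\in S'$. Switching at $h$ preserves $T_\sigma[S\cup\{z\}]$, and hence $\varphi$. By Lemma 5.2, $\varphi$ does not depend on $R(S')$. Likewise, $\varphi'$ does not depend on $R(S)$.

Suppose that both functions depend on $h$. Then $h\notin R(S)\cup R(S')$. Choose $\sigma$ with $\varphi(\sigma)\ne\varphi(\sigma^h)$. Switching at $h$ preserves both subtrees, so the path joining them uses $h$, and its end in $T_\sigma[S]$ changes. We may assume that, for $\sigma$, this end is not the top vertex of $T_\sigma[S]$. Since in-degrees in $T_\sigma$ are at most one, the path is then directed from $T_\sigma[S]$, through $h$, to $T_\sigma[S']$. In particular, $h$ is an ancestor of a leaf in $S'$. By symmetry it is also an ancestor of a leaf in $S$.

Consequently the network has a directed path $Q$ through $h$ that meets $T_\sigma[S]$ exactly in its two ends. By acyclicity, the last vertex of $Q$ is not the top of $T_\sigma[S]$. Replace the arc of $T_\sigma[S]$ into that vertex by $Q$. The result is a tree with all in-degrees at most one, so it lies in some $T_\tau$. The deleted arc separated $S$, so $T_\tau[S]$ contains $Q$. Thus $h\in R(S)$, a contradiction. ∎

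## 6. Main results

The central step is the following theorem, in which the second network need not be tree-child.

**Theorem 6.1.** *Let $N\in\mathcal C$, and let $N'$ be any network on $X$, both with parameters as in Sections 4 and 5.1. If they agree on two sites, then $\mathcal T(N')\subseteq\mathcal T(N)$.*

*Proof.* Components will always be those of $N$. List the leaves of $X_0$, beginning with two that are separated by the root, then those of $X_1$, and so on. We prove by induction that, for each initial segment $Y$ with at least two leaves,

$(\mathrm H_Y)$ the restriction to $Y$ of every tree of $N'$ is the restriction to $Y$ of a tree of $N$.

For the first two leaves $b,o$, the observable $f_{bo}$ is constant on $N$. By Lemma 5.1(3), it takes the same constant value on $N'$.

Assume $(\mathrm H_Y)$, and let $y\in X_i$ be the next leaf. In $N$, there are one or two points at which $y$ can attach to the tree on $Y$, each with a fixed weight for the attaching path. These points have degree two in the tree on $Y$, and when there are two, both are available whatever that tree is.

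We will choose two or three leaves of $Y$ whose subtree contains these points. It suffices to show that, in each tree of $N'$, the leaf $y$ attaches to this small subtree at one of them with the correct weight. Indeed, the tree on $Y$ does not branch there, so the path from $y$ cannot meet it any earlier.

**Case 1: $y$ is not the first leaf of $X_i$.**

Then $y$ attaches at a fixed tree vertex $v$ of $K_i$, by a path of fixed weight $a$. By Lemma 3.1(3), there are $b,o\in Y$ such that $v$ always lies on the $b$–$o$ path, at a fixed weight $\beta$ from $b$. The identities
$$f_{ybo}=af_{bo},\qquad f_{yb}=a\beta$$
hold on $N$, and hence on $N'$. They specify the required attachment.

In the other two cases $Y=X_{<i}$. Let $u,w$ be the parents of $h_i$, and let $a,a'$ be the weights of the paths to $y$ that begin with $(u,h_i),(w,h_i)$ respectively and continue within $K_i$.

**Case 2: $u$ and $w$ lie in the same component $K_j$.**

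If possible, choose $b,o\in X_j$ whose path contains $u$ and $w$. Otherwise $j\ge1$ and one of $u,w$ is above the other in $K_j$. In that event, choose $b\in X_j$ below both, and $o\in X_0$. Either way, $u$ and $w$ always lie on the $b$–$o$ path, at fixed weights $\beta\ne\beta'$ from $b$.

In any tree, let $\eta$ be the weight from $y$ to the $b$–$o$ path, and let $t$ be the weight from $b$ to the meeting point. Put
$$q=(q_1,q_2,q_3)=(\eta/t,\ \eta,\ \eta t)=(f_{yo}/f_{bo},\ f_{ybo}/f_{bo},\ f_{yb}).$$

In $N$, the functions $q$ and $f_{bo}$ are separated. We claim that the same holds in $N'$. If $b,o\in X_j$, then $f_{bo}$ is constant by $(\mathrm H_Y)$. Otherwise put $Z=X_{<j}$. For distinct $z,z'\in Z$, the observable $\Delta_{bz|yz'}$ vanishes on $N$, and hence on $N'$. Since all degrees are at most three, the $b$–$y$ path is therefore always disjoint from the subtree on $Z$. Apply Lemma 5.3 with $S=\{b,y\}$ and $S'=Z$. The vector $q$ is a function of $\varphi$. By $(\mathrm H_Y)$ and Lemma 3.1(2), $f_{bo}$ is a function of $\varphi'$. This proves the claim.

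Each of $1,q_1,q_2,q_3$ becomes an observable on $\{y,b,o\}$ after multiplication by $1$ or by $f_{bo}$. By Lemma 5.1(2) and (3), these four functions have the same Gram matrix in the two networks. They therefore satisfy the same linear relations, and every value of $q$ in $N'$ has the form
$$(1-s)\,a\,(1/\beta,\,1,\,\beta)+s\,a'\,(1/\beta',\,1,\,\beta')$$
for some real $s$. But
$$0=q_1q_3-q_2^2=s(1-s)\,aa'\,\frac{(\beta-\beta')^2}{\beta\beta'}.$$
Hence $s\in\{0,1\}$, as required.

**Case 3: $u$ and $w$ lie in different components.**

Name them so that $w$ lies in the later component $K_j$, and put $Z=X_{<j}$. Choose $b,o\in Z$ for $u$ as in Lemma 3.1(3), and choose a leaf $c$ below $w$ in $K_j$. Let $\beta$ be the weight from $u$ to $b$, and $\gamma$ the weight from $w$ to $c$.

Call the subtree spanned by $b,c,o$ the *tripod*, and write $B,C,O$ for the weights of its three legs. In $N$, the vertex $w$ lies inside the path from $c$ to the subtree on $Z$, and $u$ is not a branch point of the tree on $Y$. By $(\mathrm H_Y)$, every tree of either network therefore satisfies
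$$C<\gamma,\qquad B\ne\beta. \tag{1}$$

Let $\eta$ be the weight of the path from $y$ to the tripod. A tree has *type I* if this path ends on the $b$–$o$ path, and then $t$ denotes the weight from $b$ to the meeting point. It has *type II* if the path ends on the leg of $c$, and then $t>C$ denotes the weight from $c$ to the meeting point.

A *$u$-tree* is a tree of type I with $(\eta,t)=(a,\beta)$. A *$w$-tree* is a tree of type II with $(\eta,t)=(a',\gamma)$. Every tree of $N$ is one of these, and we must prove the same for $N'$.

*Step 1: two identities.* We use the following observables. The last two columns give their values divided by $O$, with $x_+=\max(x,0)$.

| Observable | Type I | Type II |
|---|---|---|
| $U_1=f_{ybo}-af_{bo}$ | $(\eta-a)B$ | $B(\eta C/t-a)$ |
| $U_2=f_{ybco}-af_{bco}$ | $(\eta-a)BC$ | $(\eta-a)BC$ |
| $U_3=\Delta_{yc\mid bo}$ | $0$ | $\eta B(t-C)$ |
| $V_1=\beta f_{yo}-f_{ybo}$ | $\eta B(\beta-t)/t$ | $\eta C(\beta-B)/t$ |
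| $V_2=\Delta_{yb\mid co}+\beta(f_{yco}-af_{co})-U_2$ | $(\eta-a)C(\beta-B)+\eta C(t-B)_+(t-\beta)/t$ | $(\eta-a)C(\beta-B)$ |

Define
$$I_1=\gamma U_1-U_2+\frac a{a'}U_3,\qquad I_2=(a'-a)\gamma V_1-a'V_2.$$
For type I we have $I_1=BO(\eta-a)(\gamma-C)$, and when $\eta=a$,
$$I_2=\frac{aO}{t}(\beta-t)\big[(a'-a)\gamma B+a'C(t-B)_+\big].$$
For type II we have $I_2=CO(\beta-B)J$, where
$$J=(a'-a)\gamma\eta/t-a'(\eta-a).$$
When $J=0$, expansion gives
$$\frac{a'I_1}{BO}=a\Big[\eta t-a'\gamma-\frac{\eta C}{t}(t-\gamma)\Big]=\frac\eta t(t-\gamma)\big[a(t-C)+(a-a')\gamma\big]. \tag{2}$$

Thus $I_1$ and $I_2$ vanish on $u$-trees and on $w$-trees. By Lemma 5.1(3), they vanish on every tree of $N'$. Using (1), we obtain the following facts about those trees.

- A tree of type I has $\eta=a$. If $a<a'$, it is a $u$-tree.
- A tree of type II has $J=0$, that is,
$$\frac a\eta=1-\Big(1-\frac a{a'}\Big)\frac\gamma t. \tag{3}$$
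It is a $w$-tree if $t=\gamma$. Otherwise we call it *spurious*.
- A spurious tree can occur only if $a<a'$, and it has $t=C+\gamma(a'/a-1)$.

When $a<a'$, equation (3) also shows that $\eta>a$, and that $\eta$ is a strictly decreasing function of $t$.

*Step 2: separation.* Divide the trees of $N'$ into three classes: type I trees, $w$-trees and spurious trees. We claim that the class is separated from the tripod. By Lemma 5.2, it suffices to show that switching at a reticulation used by the tripod preserves the class. The two sides either split $\{y,b,c,o\}$ into pairs, or isolate one of $b,c,o$.

Suppose that they split it into pairs. The quartet topology, and hence the type, is then preserved. For type II, the weight $\eta t$ of the $y$–$c$ path is also preserved. By (2), $\eta t=a'\gamma$ holds exactly when $t=\gamma$, so the class is preserved.

Suppose that $b$ or $o$ is isolated. The subtree on the other three leaves is then preserved. Consider the weights of its legs at $y$ and at $c$. For a $w$-tree they are $a'$ and $\gamma$. For a spurious tree, the first exceeds $a$ and the second differs from $\gamma$. For type I, the first is at most $a$ and the second is at most $C<\gamma$. So this subtree determines the class.

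Suppose finally that $c$ is isolated, so that the subtree on $y,b,o$ is preserved. Its legs at $y$ and $b$ have weights $(a,t)$ for type I, and $(\eta C/t,B)$ for type II. If $a\ge a'$, the first entry distinguishes the types, since $a'C/\gamma<a$. If $a<a'$, the second does, since $\beta\neq B$. So the type is preserved.

It remains to exclude a change between a $w$-tree and a spurious tree when $c$ is isolated. Let $H$ denote the subtree on $Z$. In both trees, the path from $c$ to $H$ has weight less than $\gamma$, by $(\mathrm H_Y)$. In the $w$-tree, therefore, the paths from $c$ and $y$ meet before reaching $H$, and the switched arc lies between $c$ and their meeting point. Hence the subtree on $Z\cup\{y\}$ is the same in both trees, and its path from $y$ to $H$ has weight less than $a'$.

In the spurious tree, (3) gives $t>\gamma$ or $\eta>a'$. In either case the paths from $c$ and $y$ again meet before reaching $H$. So $c$ attaches to $H$ at the same point in both trees. By $(\mathrm H_Y)$ and Lemma 3.1(2), $C$ is the same in both. The weight from $y$ to the $b$–$o$ path is also unchanged, so $\eta/t=a'/\gamma$. As $\eta/t$ is strictly decreasing in $t$, this forces $t=\gamma$, a contradiction. The claim is proved.

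Let $\varepsilon$ be the indicator of type II. It is separated from the tripod in both networks.

*Step 3: the case $a<a'$.* We need only exclude spurious trees. By Step 1, every tree of either network satisfies
$$a'U_2-(a'-a)\gamma U_1=a(a'-a)\gamma\,\varepsilon f_{bo}.$$
By Lemma 5.1, $\langle\varepsilon,1\rangle$ and $\langle\varepsilon,\varepsilon\rangle$ therefore have the same values in the two networks.

Suppose that $N'$ has spurious trees, and let $\zeta$ be their indicator. By Step 2, every tripod of $N'$ occurs in a spurious tree. In such a tree, $C$ determines $t$, and hence $\eta\ne a'$. So $(\eta-a')f_{bco}$ defines a nowhere zero function $\rho$ of the tripod, and on $N'$ we have
$$U_2=(a'-a)\varepsilon f_{bco}+\zeta\rho.$$
On $N$ the same formula holds without its last term.

Comparing $\langle U_2,f_{bco}\rangle$ in the two networks gives $\langle\zeta,1\rangle\langle\rho,f_{bco}\rangle=0$, so $\langle\rho,f_{bco}\rangle=0$. Comparing $\langle U_2,U_2\rangle$ now gives
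$$0=2(a'-a)\langle\zeta,\varepsilon\rangle\langle\rho,f_{bco}\rangle+\langle\zeta,\zeta\rangle\langle\rho,\rho\rangle=\langle\zeta,\zeta\rangle\langle\rho,\rho\rangle.$$
This contradicts Lemma 5.1(1).

*Step 4: the case $a\ge a'$.* Now every type II tree is a $w$-tree, and we must show that every type I tree has $t=\beta$. On both networks,
$$U_3=\varepsilon\,a'(\gamma f_{bo}-f_{bco}), \tag{4}$$
where the last factor is positive by (1). Hence $\mathbb E\varepsilon$ is the same in both.

For a vertex $v$ of $N'$, let $1_v$ indicate that the tree has type I and that $y$ meets the tripod at $v$. In a type I tree, switching at a reticulation used by the tripod leaves $y$ on the same side as at least one of $b,o$. The path from $y$ to that leaf is preserved, and $v$ is its vertex at weight $a$ from $y$. By Step 2 and Lemma 5.2, $1_v$ is separated from the tripod.

Consider a vertex $v$ for which $1_v$ is not identically zero. By separation, $v$ lies on the $b$–$o$ path for every switching. Write $f_{bo}=t_vm_v$, where $t_v$ and $m_v$ are the weights of the $b$–$v$ and $v$–$o$ paths. These paths share no arc, so switching at a reticulation used by the first preserves the second. Lemma 5.2, with $S=\{b,v\}$, shows that $t_v$ and $m_v$ are separated.

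The number
$$\langle f_{yb}-a\beta,\ f_{bo}\rangle+\beta\,\langle\beta f_{yo}-af_{bo},\ 1\rangle$$
is the same for both networks. Decompose it according to the tree at the first site.

On $w$-trees we have $f_{yb}=(a'/\gamma)f_{bc}$ and $f_{yo}=(a'/\gamma)f_{co}$. Their contribution is thus $\mathbb E\varepsilon$ times a combination of inner products of observables on $\{b,c,o\}$, and is the same for both networks. The $u$-trees of $N$ contribute zero. So the type I trees of $N'$ also contribute zero:
$$
\begin{aligned}
0&=a\sum_v\mathbb E1_v\,\big[\langle t_v-\beta,\ t_vm_v\rangle+\beta\langle(\beta-t_v)m_v,\ 1\rangle\big]\\
&=a\sum_v\mathbb E1_v\;\mathbb Em_v\;\langle t_v-\beta,\ t_v-\beta\rangle .
\end{aligned}
$$
By Lemma 5.1(1), each $t_v$ in this sum is identically $\beta$. This completes Case 3 and the induction. ∎

We can now state the main result.

**Theorem 6.2.** *Let $|\Sigma|\ge4$. Let $N,N'\in\mathcal C$ be networks on $X$ with positive arc lengths, non-zero inheritance probabilities, and all $\lambda_h\in(0,1]$. The following are equivalent.*

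1. *$N$ and $N'$ give the same distribution to two adjacent sites on every set of at most four taxa.*
2. *$N$ and $N'$ give the same distribution to alignments of every length.*
3. *$N'$, with all its parameters, is obtained from $N$ by moving the root, sliding reticulations and flipping balanced triangles.*

*Proof.* The moves preserve each $T_\sigma|X$ and the process of switchings, so (3) implies (2). Clearly (2) implies (1).

Assume (1). Applying Theorem 6.1 in both directions gives $\mathcal T(N)=\mathcal T(N')$. By Theorem 3.3, we may perform moves so that the networks and their arc lengths coincide. It remains to compare $\pi_h$ and $\lambda_h$.

Let $h$ have parents $u,w$, named as in the preceding proof, and let $\varepsilon$ indicate that $(w,h)$ is chosen. There is a positive observable $G$, not depending on $h$, such that $\varepsilon G$ agrees with an observable on all trees of the network. In Case 3 this is (4). In Case 2 take $G=f_{bo}$: the two values of $(q_1,q_2)$ are distinct, so $\varepsilon$ is an affine function of $(q_1,q_2)$.

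Write $\pi$ for the probability of $(w,h)$. By Lemma 5.1, both sets of parameters give the same values to
$$\langle\varepsilon,1\rangle=\pi\qquad\text{and}\qquad\langle\varepsilon,\varepsilon\rangle=\pi^2+\lambda_h\pi(1-\pi).$$
These determine $\pi_h$ and $\lambda_h$. ∎

In the original model, all three ambiguities disappear.

**Corollary 6.3.** *Let $|\Sigma|\ge4$ and $|X|\ge3$. Let $N,N'\in\mathcal C$, let $\mu,\mu'\in(0,1/|\Sigma|)$, and let $p,p'\in[0,1/2)$. Suppose that $N$ under $RM(\mu,p)$ and $N'$ under $RM(\mu',p')$ give the same distribution to alignments of length two. Then $N$ and $N'$ are isomorphic as rooted networks, and $\mu=\mu'$. If they have a reticulation, then $p=p'$.*

*Proof.* The networks are equivalent by Theorem 6.2. The two arcs into each reticulation have equal length. Sliding and moving the root preserve this property, so no flip is ever available. Hence the networks are isomorphic after suppressing their roots, with the same reticulation arcs and the same lengths in $K_0$.

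Let $\ell$ be the common arc length of $N$. Since $|X|\ge3$, the tree $K_0$ has at least two edges after suppression. The one that contained the root has length $2\ell$, and the others have length $\ell$. This identifies both the root and $\mu$. Finally, $\lambda_h=1-2p$. ∎

Under $RM(\mu,p)$, the first and third sites have the distribution of adjacent sites with $\lambda_h=(1-2p)^2$. So alignments of length three determine $N$ and $\mu$ under the weaker assumption $p,p'\ne1/2$.

We finish with two limits on improving Theorem 6.2. The first is a simple instance of the non-identifiability established in [9].

**Proposition 6.4.**

1. *There are inequivalent networks in $\mathcal C$ with the same distribution at one site.*
2. *For every $L$, there are networks $N,N'$ on three leaves with $\mathcal T(N)\ne\mathcal T(N')$ that give the same distribution to alignments of length $L$.*

*Proof.* (1) Take a path $b,u,w,c$ whose edges have weight $1/2$, and place the root inside one of them. Add a reticulation with parents $u,w$ and child $y$. Give it inheritance probabilities $1/2$, and give each of the two new paths to $y$ weight $1/3$. Then
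$$\mathbb Ef_{yb}=\mathbb Ef_{yc}=\mathbb Ef_{bc}=1/8.$$
These numbers and $\mathbb Ef_{ybc}$ determine the distribution of one site, which is therefore invariant under permutations of the leaves. Exchanging $y$ and $b$ gives an inequivalent network, since no flip is available.

(2) Give the root a leaf child $o$, and let its other child begin a directed path $v_m,\dots,v_1,b$. Add a reticulation $g_2$ with parents $v_1,v_2$ and, for $3\le i\le m$, a reticulation $g_i$ with parents $g_{i-1},v_i$. Let $y$ be the child of $g_m$.

The possible attachment points of $y$ are $v_1,\dots,v_m$, so the set of trees determines the $m$ arc lengths on the path from $v_m$ to $b$. Fix all other parameters. The distribution of $L$ sites is a continuous function of these $m$ lengths, with values in $\mathbb R^{\kappa^{3L}}$. If $m>\kappa^{3L}$, this function is not injective, by invariance of domain. ∎

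## 7. Discussion

Within $\mathcal C$ and the model of Section 5, everything that can be identified from alignments of any length can be identified from blocks of four rows and two columns. There are $O(|X|^4)$ such block probabilities. If every $\lambda_h<1$, the chain of switchings is ergodic, so their empirical frequencies along a single alignment converge to them. This suggests estimation by composite likelihood on pairs of sites. Our proof does not give an efficient algorithm or a bound on the amount of data required, and both would be useful.

Several other questions remain open. We do not know whether the inclusion in Theorem 6.1 is always an equality, or whether three taxa at a time would suffice. Proposition 6.4(1) uses unequal arc lengths, so it leaves open whether one site is enough for $RM(\mu,p)$ itself.

Finally, Lemma 4.1 relies on the random cluster description and on having at least four states. The inner product is available for any mutation model, and it would be interesting to know whether two sites also suffice for two-state, Kimura or general time-reversible mutation.
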